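# Sharp bounds on fractional cut-cover for strongly regular graphs with small second eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every strongly regular graph with parameters $(n,k,\lambda,\mu)$ and $\lambda<\mu$ satisfies $2/\mathrm{fcc}(G)-1\ge 1-2^{(\lambda-\mu)/k}$, where $\mathrm{fcc}$ is the fractional cut-cover number, and that the base $2$ cannot be increased. For primitive graphs whose eigenvalues $k>r>s$ satisfy $r=o(|s|)$, this recovers asymptotically a fraction $\ln 2$ of the gain over the trivial cover that the spectral bound allows. Hyperplane rounding guarantees only $2/\pi$. We construct graphs in this class showing that no bound depending only on the parameters does better, and that the gains of MAXCUT and FCC can differ by the largest possible asymptotic factor, $1/\ln 2$. We also show that a primitive strongly regular graph and its complement attain equality in the gauge inequality for MAX 2-SAT exactly when the graph belongs to a regular two-graph.

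## 1 Introduction

Let $G=(V,E)$ be a $k$-regular graph with adjacency matrix $A$ and smallest eigenvalue $s$. We write $\mathrm{mc}(G)$ for the size of a largest cut. The fractional cut-cover number $\mathrm{fcc}(G)$ is the least total weight of a nonnegative combination of cuts that covers each edge at least once. Equivalently, $1/\mathrm{fcc}(G)$ is the largest $p$ such that some random cut contains each edge with probability at least $p$. The two parameters satisfy
$$|E|\le \mathrm{mc}(G)\,\mathrm{fcc}(G),\tag{1}$$
with equality for edge-transitive graphs [12].

Assumpção and Coutinho [2, Theorem 6] proved that, when $A$ belongs to an association scheme,
$$\frac{2k}{k-s}\le \mathrm{fcc}(G)\le\frac1{\alpha_{\rm GW}}\cdot\frac{2k}{k-s},\tag{2}$$
where $\alpha_{\rm GW}\approx0.878$ is the Goemans–Williamson constant [8]. They showed that the semidefinite analogue of (1) is an equality for these graphs. They also proposed studying the equality cases of (1) itself, and of a similar inequality for MAX 2-SAT.

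A uniformly random cut gives $\mathrm{fcc}(G)\le2$, which is better than the upper bound in (2) once $|s|/k<0.138$. For such graphs the meaningful quantity is the gain over a random cut, so we define
$$\sigma_{\rm mc}(G):=\frac{k}{|s|}\left(\frac{2\,\mathrm{mc}(G)}{|E|}-1\right),\qquad \sigma_{\rm fcc}(G):=\frac{k}{|s|}\left(\frac{2}{\mathrm{fcc}(G)}-1\right).$$
For graphs in association schemes,
$$\frac2\pi\le\sigma_{\rm fcc}(G)\le\sigma_{\rm mc}(G)\le1.\tag{3}$$
These inequalities come from hyperplane rounding, from (1), and from the eigenvalue bound on MAXCUT, respectively.

Hyperplane rounding cannot be improved for arbitrary graphs [6]. Balla, Janzer and Sudakov [3] stated the $2/\pi$ bound in terms of the vector chromatic number, and Juliano [9] showed that its constant is optimal in that setting. For strongly regular graphs, Glock, Janzer and Sudakov [7] determined the gain of MAXCUT up to a constant factor.

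We ask how far (3) can be improved for strongly regular graphs, whose second eigenvalue we denote by $r$. Our results are the following.

- In Section 3.1, we give an upper bound on FCC for all strongly regular graphs with $\lambda<\mu$. It implies $\sigma_{\rm fcc}\ge\ln2-o(1)$ for primitive graphs with $r=o(|s|)$. The rounding combines neighbourhood cuts, as in [5], with the unions of stars used for Kneser graphs in [11].
- In Sections 3.2 and 3.3, we show that $\ln2$ is optimal. We construct three graphs in this class, with identical parameters, for which $(\sigma_{\rm mc},\sigma_{\rm fcc})$ is arbitrarily close to $(1,1)$, $(\ln2,\ln2)$ and $(1,\ln2)$. The third shows that (1) can be strict for distance-regular graphs. The proof uses random Steiner systems and an inequality for infinitely divisible laws.
- In Section 4, we determine the primitive strongly regular graphs that attain equality in the MAX 2-SAT inequality of [2]. There are infinitely many, as the experiments in [2] suggested.

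## 2 Strongly regular graphs and Steiner systems

A *strongly regular graph* with parameters $(n,k,\lambda,\mu)$ is a $k$-regular graph on $n$ vertices, neither complete nor empty, in which adjacent vertices have $\lambda$ common neighbours and distinct nonadjacent vertices have $\mu$. Its eigenvalues $r\ge0>s$ on $\mathbf 1^\perp$ satisfy
$$r+s=\lambda-\mu,\qquad (k-r)(k-s)=n(k+rs),\qquad k(k-\lambda-1)=(n-k-1)\mu.\tag{4}$$
The graph is *primitive* if it and its complement are connected. In that case $k>r>0$ and $s<-1$, and the multiplicity $g$ of $s$ obeys the absolute bound $n\le g(g+3)/2$. See [4] for these facts.

A *Steiner system* $S(2,h,v)$ is a family of $h$-subsets, called blocks, of a set of $v$ points, such that each pair of points lies in exactly one block. Each point lies in $R=(v-1)/(h-1)$ blocks, and there are $n=vR/h$ blocks. By Wilson's theorem [14], for fixed $h$ such a system exists whenever $v$ is large, $h-1\mid v-1$ and $h(h-1)\mid v(v-1)$.

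The *disjointness graph* of the system joins two blocks when they are disjoint. If $N$ is the block–point incidence matrix, then
$$A=J+(h-1)I-NN^T.\tag{5}$$
For fixed $h\ge2$ and large $v$, this graph is primitive and strongly regular, and its parameters depend only on $h$ and $v$. It has $r=h-1$, $s=h-R$ and $|s|/k=(1+o(1))h/v$.

## 3 MAXCUT and FCC

### 3.1 Cuts from neighbourhoods

**Theorem 1.** If $G$ is strongly regular with $\lambda<\mu$, then
$$\frac2{\mathrm{fcc}(G)}-1\ge1-2^{(\lambda-\mu)/k}.$$

*Proof.* Choose a uniformly random vertex $z$. Let $\xi_u$ indicate that $u$ is adjacent to $z$ if $k\le n/2$, and that $u$ is not adjacent to $z$ otherwise. Then $\xi_u$ has mean $p=\min\{k/n,1-k/n\}$. By (4), the correlation of $\xi_u$ and $\xi_{u'}$ on every edge $uu'$ is
$$\varrho=\frac{\lambda n-k^2}{k(n-k)}=\frac1k\left(\lambda-\mu-\frac{k-\mu}{n-k}\right)\le\frac{\lambda-\mu}k<0.$$

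Put $\alpha=p/(1-p)\le1$ and $\eta_u=1-\xi_u/p$. Then $\eta_u\in[-1/\alpha,1]$ has mean $0$ and variance $1/\alpha$. Write $2=(1+\alpha)^j(1+\tau)$ with an integer $j\ge1$ and $0\le\tau<\alpha$. Using independent copies $\eta^0,\dots,\eta^j$, define
$$F_u=(1+\tau\eta^0_u)\prod_{i=1}^j(1+\alpha\eta^i_u)-1\in[-1,1].$$
Given $F$, choose independent signs $x_u$ with means $F_u$. On every edge,
$$\mathbb E\,x_ux_{u'}=(1+\varrho\tau^2/\alpha)(1+\varrho\alpha)^j-1\le e^{\varrho w}-1,\qquad w:=j\alpha+\tau^2/\alpha.$$
It therefore suffices to show that $w\ge\ln2$.

Suppose $\alpha\le0.6$. We have $\ln(1+x)\le x-0.361x^2$ on $[0,0.6]$, and $\tau\le\tau^2/\alpha+\alpha/4$. Hence
$$\ln2\le(1-0.361\alpha)w+\alpha/4.$$
Since $0.361\ln2>1/4$, this forces $w\ge\ln2$.

If $\alpha>0.6$, then $j=1$ and $\tau=(1-\alpha)/(1+\alpha)$. From $\tau^2/\alpha\ge0.8\tau-0.16\alpha$ we get $w\ge0.84\alpha+0.8\tau$. This expression increases with $\alpha$ and equals $0.704$ at $\alpha=0.6$. ∎

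**Corollary 2.** Along any sequence of primitive strongly regular graphs with $r/|s|\to0$, we have $|s|/k\to0$ and $\liminf\sigma_{\rm fcc}\ge\ln2$.

*Proof.* Let $\rho=|s|/k$. Eventually $\mu\ge|s|-r\ge|s|/2$, so $n\le1+k+k^2/\mu=O(k/\rho)$. Since $gs^2\le\operatorname{tr}A^2=nk$, we get $g=O(\rho^{-3})$, and the absolute bound gives $n=O(\rho^{-6})$. As $r>0$, the hypothesis forces $n\to\infty$, so $\rho\to0$. Now apply Theorem 1 with $(\lambda-\mu)/k=-(1-o(1))\rho$. ∎

### 3.2 Infinitely divisible laws

To bound the cuts in our examples, we need to know how far a long sum of independent variables can be from its median. Write $D(X)=\min_c\mathbb E|X-c|$ and
$$c_h:=\sup\frac{D(\xi_1+\dots+\xi_h)^2}{h\operatorname{Var}\xi_1},$$
where the $\xi_i$ are independent and identically distributed with finite positive variance. We will prove that $\limsup_h c_h\le\ln2$. Apart from $c_h$, the notation of this subsection is local to it.

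For a finite measure $\nu$ on $\mathbb R$ with total mass $|\nu|$, let $X_\nu$ be the infinitely divisible variable defined by
$$\ln\mathbb Ee^{itX_\nu}=\int\frac{e^{ita}-1-ita}{a^2}\,\nu(da).$$
Integrands are extended to $a=0$ by continuity. This variable has mean $0$ and variance $|\nu|$. We use two standard identities for smooth $f$ (see [1, 13]):
$$\mathbb E[X_\nu f(X_\nu)]=\int\mathbb E\,\frac{f(X_\nu+a)-f(X_\nu)}{a}\,\nu(da),\tag{6}$$
$$\frac{d}{d\tau}\mathbb Ef(X_{\nu+\tau\nu'})\Big|_{\tau=0^+}=\int\mathbb E\,\frac{f(X_\nu+a)-f(X_\nu)-af'(X_\nu)}{a^2}\,\nu'(da).\tag{7}$$

If $\nu_i\to\nu$ vaguely with bounded masses, then the characteristic functions converge, because the defining integrand vanishes at infinity. Bounded variances give uniform integrability, so $D(X_{\nu_i})\to D(X_\nu)$.

Let $W\le1$ be the supremum of $D(X_\nu)^2/|\nu|$. For symmetric laws the corresponding supremum is $2/\pi$ [10], while the Poisson law with mean $\ln2$ gives $\ln2$. We first record conditions satisfied by an extremal law.

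**Lemma 3.** There are a real number $m$ and a random variable $Z\in[-1,1]$ with mean $\kappa\ge0$ that have the following properties.

(a) With $\psi(t)=\mathbb E[(e^{-tZ}-1+tZ)/Z^2]$, the function
$$W\,\mathbb E[e^{-tZ/2}]\,e^{mt-W\psi(t)}$$
has integral at most $1$ over each of $(0,\infty)$ and $(-\infty,0)$.

(b) If $b>0$ lies in the support of $Z$, then
$$b\,(W-m-b/2)^2\le(1-b)\,W\,(1-W+m-\kappa/2).$$
If $-b<0$ lies in the support, the same holds with $m$ and $\kappa$ negated.

*Proof.* By scaling, $W=\sup_\nu(2D(X_\nu)-|\nu|)$. Let $\Gamma$ be an independent standard Gaussian and let $\varepsilon>0$. The functional $2D(X_\nu+\varepsilon\Gamma)-|\nu|$ has a maximizer $\nu=\nu_\varepsilon$, since maximizing sequences have bounded mass and mass is lower semicontinuous under vague convergence.

Choose $m=m_\varepsilon$ so that $Y=X_\nu+\varepsilon\Gamma+m$ has median $0$. The median is unique because $Y$ has a smooth positive density. Put $U(a)=\mathbb E|Y+a|$, so that $U'(0)=0$.

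Since the median is unique, (7) shows that the derivative of the functional in the direction $\nu'$ is
$$\int\big(2(U(a)-U(0))/a^2-1\big)\,\nu'(da).$$
Taking $\nu'$ to be a point mass, and then $\nu'=-\nu$, gives
$$U(a)\le U(0)+a^2/2\quad\text{for all }a,\text{ with equality on the support of }\nu.$$
Thus $U'(a)=a$ on the support, which therefore lies in $[-1,1]$.

Let $\mathcal E_a$ be the event that $Y$ lies between $-a$ and $0$. We have $|U'(a)|=2\,\mathbb P(\mathcal E_a)$ and $U(a)-U(0)=2\,\mathbb E[|Y+a|;\mathcal E_a]$. So for $a\ne0$ in the support,
$$\mathbb P(\mathcal E_a)=|a|/2,\qquad\mathbb E[Y+a\mid\mathcal E_a]=a/2.\tag{8}$$
If $0$ is in the support, then $Y$ has density $1/2$ at $0$.

The variable $Y-m$ corresponds to $\tilde\nu=\nu+\varepsilon^2\delta_0$. It has all exponential moments and a continuous density, so (6) extends to $f(y)\mathbf 1_{y<0}$ for linear or exponential $f$. This gives
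$$\mathbb E[(Y-m)f(Y);Y<0]=\int\left(\mathbb E\Big[\frac{f(Y+a)-f(Y)}a;Y<0\Big]-\frac{\mathbb E[f(Y+a);\mathcal E_a]}{|a|}\right)\tilde\nu(da).\tag{9}$$

First take $f(y)=e^{-ty}$, and put $L(t)=\mathbb E[e^{-tY};Y<0]$ and $M(t)=\mathbb Ee^{-tY}$. By (9), (8) and Jensen's inequality,
$$\left(\frac LM\right)'=\frac1M\int\frac{\mathbb E[e^{-t(Y+a)};\mathcal E_a]}{|a|}\,\tilde\nu(da)\ge\frac1{2M}\int e^{-ta/2}\,\nu(da).$$
The function $L/M$ takes values in $[0,1]$ and equals $1/2$ at $0$. Hence the right side has integral at most $1/2$ over each half-line.

Next take $f(y)=y$, and let $T$ be $-Y$ conditioned on $Y<0$. Then
$$\mathbb ET=\mathbb E|Y|-m,\qquad\mathbb ET^2+m\,\mathbb ET=|\tilde\nu|-\tfrac12\textstyle\int a\,\nu(da).$$
For $b>0$ in the support, (8) says that $T<b$ has probability $b$ and that $\mathbb E[T\mid T<b]=b/2$. Cauchy–Schwarz, applied to the covariance of $T$ and $\mathbf 1_{T<b}$, gives
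$$b\,(\mathbb ET-b/2)^2\le(1-b)\operatorname{Var}T.$$

Finally let $\varepsilon\to0$. We have $2\,\mathbb E|Y|-|\nu|\to W$ and $\mathbb E|Y|\le\sqrt{W|\nu|}+\varepsilon$, so both $|\nu|$ and $\mathbb E|Y|$ tend to $W$. Along a subsequence, $m_\varepsilon$ converges and $\nu_\varepsilon/W$ converges weakly to the law of some $Z$.

Fatou's lemma gives (a). Every support point of $Z$ is a limit of support points of $\nu_\varepsilon$, which gives the first part of (b). Replacing $Y$ by $-Y$ gives the second part, and also lets us assume $\kappa\ge0$. ∎

**Lemma 4.** We have $W=\ln2$ and $\limsup_{h\to\infty}c_h\le\ln2$.

*Proof.* Write $\ell=\ln2$ and suppose that $W>\ell$. Take $Z$, $m$ and $\kappa$ from Lemma 3. Let $b$ be the largest support point of $Z$, and put $d=b-\kappa$ and $\omega=\operatorname{Var}Z$. Since $-1\le Z\le b\le 1$, we have $\omega\le1-\kappa^2$ and $\omega\le d(1+\kappa)$.

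We will show that the integral in Lemma 3(a) over $(0,\infty)$ exceeds $1$. Steps 1–3 restrict the parameters, Step 4 reduces to constant $Z$, and Step 5 treats that case.

*Step 1: a lower bound on $\kappa$.* For an independent copy $Z'$, we have $\mathbb E(Z-Z')^2=2\omega$ and $\mathbb E(Z-Z')^4\ge8\omega^2$. Log-convexity of moments gives $\mathbb E(Z-Z')^{2j}\ge2^{2j-1}\omega^j$ for $j\ge1$, and hence
$$\mathbb Ee^{tZ/2}\,\mathbb Ee^{-tZ/2}\ge\cosh^2(t\sqrt\omega/2).$$
Apply Cauchy–Schwarz to the two integrals in (a), and use $Z^{2j}\le Z^2$ in the series for $\psi(t)+\psi(-t)$. We obtain
$$1\ge W\int_0^\infty\cosh\frac{t\sqrt\omega}2\,\exp\Big(-W\Big[\frac{t^2}2+(\kappa^2+\omega)\Big(\cosh t-1-\frac{t^2}2\Big)\Big]\Big)\,dt.$$
Now use $\ln\cosh x\ge x^2/2-x^4/12$, and Jensen's inequality with respect to the law of $\sqrt{1.15}\,|\Gamma|$:
$$0\ge\ln W+\tfrac12\ln(0.575\pi e)-W\big[0.575+(e^{0.575}-1.575)(\kappa^2+\omega)\big]+\tfrac{1.15}8\omega-\tfrac{1.15^2}{64}\omega^2.$$
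The right side increases with $W\le1$, so we may replace $W$ by $\ell$. This yields
$$0.14011\kappa^2\ge0.03059+0.00364\,\omega-0.02067\,\omega^2,$$
and therefore $0.467^2-\kappa^2\le0.122\,\omega^2$.

Using $\omega\le1-\kappa^2$, we get $\kappa>0.35$. Then $\omega^2\le(1-\kappa^2)(1+\kappa)d$ gives $0.467-\kappa\le0.18d$. Consequently,
$$\kappa>0.35,\qquad b\ge0.467,\qquad1-\kappa\le0.431+0.22b.\tag{10}$$

*Step 2: a lower bound on $m$.* If $b<1$, apply $x^2\ge2x_0x-x_0^2$ with $x_0=0.8(1-b)$ to the square in (b). This gives
$$W-m-\frac12\le\frac{W(1-\kappa)/2-0.16\,b(1-b)}{1.6b+W}.$$
The inequality also holds for $b=1$, where (b) makes its left side zero. The fraction has derivative less than $1$ in $W\ge\ell$, so
$$m\ge\ell-\frac12-\Xi,\qquad\Xi:=\frac{\ell(1-\kappa)/2-0.16\,b(1-b)}{1.6b+\ell}.\tag{11}$$

We claim that $\Xi\le0.102$. After substituting $1-\kappa\le0.431+0.22b$, this is a convex quadratic inequality in $b$, and it holds at $b=0.467$ and $b=1$.

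If $\kappa\ge0.47$, then also $\Xi\le0.193(1-\kappa)$. This follows from
$$\ell/2-0.16\,b(1-b)/0.53\le0.193\,(1.6b+\ell),$$
which is checked in the same way at $b=0.47$ and $b=1$. Thus, for every $\kappa$,
$$m\ge0.091\quad\text{and}\quad m\ge0.193\kappa.\tag{12}$$

*Step 3: $Z\ge-0.55$.* Suppose $-b'<-0.55$ is in the support. For $x\ge9/16$, the function $b'(x-b'/2)^2/(1-b')$ increases with $b'$. So (b) and (12) imply
$$\tfrac{11}9(0.418+0.193\kappa)^2\le W(1-W+0.307\kappa)\le\ell(1-\ell+0.307\kappa).$$
But the left side minus the right side is at least $0.0008-0.0156\kappa+0.0455\kappa^2$, which is positive for $\kappa>0.35$.

*Step 4: comparison with a constant.* Set
$$c=\max\{\kappa,0.55\},\qquad\vartheta=0.55/c,\qquad m'=\ell-\tfrac12-0.253(1-c).$$
Let $\mathcal I$ be the integral in (a) over $(0,\infty)$. Let $\mathcal I^*$ be the same integral with $Z$ replaced by the constant $c$ and $m$ replaced by $m'$. We show that $\mathcal I\ge\mathcal I^*$.

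Put $e_a=e^{-ta/2}$ and $y_a=\int_0^te^{-wa/2}\,dw$, and change variables to $y=\mathbb Ey_Z$. Since $y_a$ is convex and decreasing in $a$, we have $y\ge y_\kappa\ge y_c$. Hence the range of $y$ contains $[0,2/c)$, and we restrict attention to this interval. Write $u=cy/2$ and
$$C_1=\operatorname{Cov}(y_Z,e_Z),\qquad C_2=-\tfrac12\operatorname{Cov}(y_Z,Z)\ge0,\qquad C=C_2+(c-\kappa)u/c.$$
Then $dy/dt=\mathbb Ee_Z=1-u+C$ and $\psi'(t)=\frac12\mathbb E[y_Z(1+e_Z)]$.

We have $\mathcal I=W\int e^{-H}dy$ with $H=W\psi-mt$, and likewise $\mathcal I^*=W\int_0^{2/c}e^{-H^*}dy$. Both exponents vanish at $y=0$, and
$$\frac{dH}{dy}=\frac{Wy}2+\frac{W(y+C_1)-2m}{2(1-u+C)},\qquad\frac{dH^*}{dy}=\frac{Wy}2+\frac{Wy-2m'}{2(1-u)}.$$
It therefore suffices to prove that
$$W(1-u)C_1-C(Wy-2m')\le2(1-u)(m-m').\tag{13}$$

Fix $t>0$ and choose $a_0\le c$ with $y_{a_0}=y$. For $0\le w\le t$, let $\zeta(w)=1-\frac c2\int_0^we^{-xa_0/2}\,dx$. This function decreases from $1$ to $1-u$ and satisfies $\zeta'\le-c\zeta/2$. Hence
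$$e^{c(t-w)/2}\le\zeta(w)/(1-u).\tag{14}$$
For $a\ge-0.55=-\vartheta c$, inequality (14) and $x^\vartheta\le1+\vartheta(x-1)$ give
$$\frac{e_a-e_{a_0}}{(a_0-a)/2}=\int_0^te^{-a(t-w)/2}e^{-a_0w/2}\,dw\le\frac2c\int_{1-u}^1\Big(\frac\zeta{1-u}\Big)^{\vartheta}d\zeta\le y\Big(1+\frac{\vartheta u}{2(1-u)}\Big).$$
Multiply by $(y_a-y)(a_0-a)/2\ge0$ and average over $a=Z$. We get
$$(1-u)C_1\le y\,(1-u+\vartheta u/2)\,C_2.$$

Taking $w=0$ in (14) gives $y_{-c}\le y/(1-u)$. Therefore
$$C_2=\tfrac12\mathbb E[(y_Z-y)(b-Z)]\le\tfrac d2(y_{-c}-y)\le\frac{d\,u^2}{c(1-u)}.$$
By these two bounds, (13) follows if, for all $0\le u<1$,
$$m-m'\ge\left(\frac{d\,u^2}{(1-u)^2}+\frac{(c-\kappa)u}{1-u}\right)\max\left\{0,\ \frac{m'}c-\frac{\ell(2-\vartheta)}{2c^2}u^2\right\}.\tag{15}$$

Suppose $\kappa\ge0.55$, so that $c=\kappa$. Then $m'/c\le0.2$ and $\ell(2-\vartheta)/(2c^2)\ge0.5$. Since $u^2(0.2-0.5u^2)\le0.08(1-u)^2$, the right side of (15) is at most $0.08d$. Moreover,
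$$\frac{\Xi+0.08d}{1-\kappa}\le\frac\ell{3.2b+2\ell}+0.08\,\frac{b-0.55}{0.45}\le0.232$$
when $\kappa<1$, by convexity on $0.55\le b\le1$. When $\kappa=1$ we have $\Xi=d=0$. In both cases (11) gives (15).

Suppose $\kappa<0.55$, so that $c=0.55$. Then $m'\le0.0793$, $m'/c\le0.145$ and $\ell(2-\vartheta)/(2c^2)\ge1.14$. On $[0,1)$ we have
$$u^2(0.145-1.14u^2)\le0.009(1-u)^2,\qquad u(0.145-1.14u^2)\le0.026(1-u).$$
By (10), the right side of (15) is at most $0.009\cdot0.65+0.026\cdot0.2<0.0111$. By (12), $m-m'\ge0.0117$, so (15) holds again.

*Step 5: the constant case.* For $(W,c,m')=(\ell,1,\ell-\frac12)$, the integrand of $\mathcal I^*$ is the probability density $2\ell\exp(-t-\ell e^{-t})$ on $(0,\infty)$. Let $S$ have this density, and put
$$\phi(c)=\mathbb E[e^{-cS}-1+cS]/c^2=\mathbb E\int_0^S(S-w)e^{-cw}\,dw.$$
This function is convex and decreasing. Jensen's inequality gives
$$\ln\mathcal I^*\ge\ln(W/\ell)+0.247(1-c)\,\mathbb ES-W\phi(c)+\ell\phi(1).$$
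From the series
$$\mathbb ES=2\sum_{j\ge1}\frac{(-1)^{j-1}\ell^j}{j\cdot j!},\qquad\mathbb Ee^{-cS}=2\ell\sum_{j\ge0}\frac{(-\ell)^j}{j!\,(j+1+c)},$$
we obtain $\mathbb ES>1.1787$, $\phi(1)>0.6214$ and $\phi(0.55)<0.8097$.

As $\phi(c)<1$, the lower bound on $\ln\mathcal I^*$ is strictly increasing in $W\le1$. At $W=\ell$ it is concave in $c$, vanishes at $c=1$, and exceeds $0.1310-0.1306>0$ at $c=0.55$. Hence $\mathcal I\ge\mathcal I^*>1$, contradicting Lemma 3(a). Together with the Poisson example, this proves $W=\ell$.

For the second assertion, normalize so that $\mathbb E\xi_1=0$ and $h\operatorname{Var}\xi_1=1$. Along a subsequence, the measures $ha^2\,\mathbb P(\xi_1\in da)$ converge vaguely to some $\nu$ with $|\nu|\le1$. Then $h(\mathbb Ee^{it\xi_1}-1)\to\ln\mathbb Ee^{itX_\nu}$, so the sums converge in law to $X_\nu$. By uniform integrability, their values of $D$ converge to $D(X_\nu)\le\sqrt\ell$. ∎

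### 3.3 Steiner systems

We now turn Lemma 4 into a bound on cuts. For a vector $a$ indexed by the points, write $a(B)=\sum_{p\in B}a_p$. Call a family $\mathcal H$ of blocks *$\delta$-uniform* if, for all $a\in[-1,1]^v$ and $|c|\le h$,
$$\frac1{|\mathcal H|}\sum_{B\in\mathcal H}|a(B)-c|\le\mathbb E\,|a_{p_1}+\dots+a_{p_h}-c|+\delta,$$
where $p_1,\dots,p_h$ are independent uniform points.

**Lemma 5.** Fix $h\ge2$, $\beta,\delta>0$ and $0<\varepsilon<1/2$. Let $G$ be the disjointness graph of an $S(2,h,v)$, with $v\to\infty$.

(a) If the system contains a $\delta$-uniform family of at least $\beta n$ blocks, then $\sigma_{\rm fcc}(G)\le c_h+4\delta/\beta+o(1)$. If this family consists of all the blocks, the same bound holds for $\sigma_{\rm mc}(G)$.

(b) Suppose a set $S$ of at most $(1+\varepsilon)v/h$ points misses at least $(\frac12-\varepsilon)n$ blocks, and meets at least $(\frac12-\varepsilon)n$ blocks in exactly two points. Then $\sigma_{\rm mc}(G)\ge(1-2\varepsilon)^2/(1+\varepsilon)-o(1)$.

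*Proof.* (a) Let $\mathcal H$ be the family and let $G'$ be the subgraph it induces. Then $2|E(G')|=(1-o(1))|\mathcal H|^2$. Let $x$ be the $\pm1$ vector of a maximum cut of $G'$, extended by zero, and put
$$a=N^Tx-\frac hv(\mathbf 1^Tx)\mathbf 1.$$
The entries of $a$ sum to zero and have absolute value at most $2R$. By (5),
$$0\le-x^TAx\le\|a\|^2-(1-h^2/v)(\mathbf 1^Tx)^2.$$
In particular, $\mathbf 1^Tx=O(v^{3/2})$.

Let $c$ be a median of $a_{p_1}+\dots+a_{p_h}$, a sum with variance $h\|a\|^2/v$. Applying uniformity to $a/(2R)$ gives
$$\|a\|^2=\sum_{B\in\mathcal H}x_B\,(a(B)-c)+c\,\mathbf 1^Tx\le|\mathcal H|\sqrt{c_hh/v}\,\|a\|+2\delta R|\mathcal H|+o(v^3).$$
By the AM–GM inequality and $R\le h|\mathcal H|/(\beta v)$,
$$\|a\|^2\le\big(c_h+4\delta/\beta+o(1)\big)\,h|\mathcal H|^2/v.$$
Hence
$$\frac{2\,\mathrm{mc}(G')}{|E(G')|}-1=\frac{-x^TAx}{2|E(G')|}\le\big(c_h+4\delta/\beta+o(1)\big)\frac{|s|}k.$$
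Both claims follow, since $\mathrm{fcc}(G)\ge\mathrm{fcc}(G')\ge|E(G')|/\mathrm{mc}(G')$.

(b) Let $x$ equal $-1$ on $\lceil(\frac12-\varepsilon)n\rceil$ blocks that miss $S$, equal $1$ on the same number of blocks that meet $S$ twice, and vanish elsewhere. Then $\mathbf 1^Tx=0$ and $\mathbf 1_S^TN^Tx\ge(1-2\varepsilon)n$. By (5) and Cauchy–Schwarz,
$$-x^TAx\ge(1-2\varepsilon)^2n^2/|S|-hn.$$
Replacing the zeros by independent uniform signs preserves $x^TAx$ in expectation. Thus $\sigma_{\rm mc}(G)\ge-x^TAx/(n|s|)$, and the claim follows from $|s|=(1-o(1))hn/v$. ∎

We can now construct the extremal examples.

**Theorem 6.** For every $\varepsilon>0$ there are infinitely many parameter sets, with $r$ fixed and $|s|\to\infty$, each realized by primitive strongly regular graphs $G_1,G_2,G_3$ whose pairs $(\sigma_{\rm mc},\sigma_{\rm fcc})$ are within $\varepsilon$ of
$$(1,1),\qquad(\ln2,\ln2),\qquad(1,\ln2),$$
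respectively.

*Proof.* Let $q$ be a power of $2$ and put $h=q+1$. Let $\mathcal P_j$ be the Steiner system of lines of $PG(j-1,q)$, which has $v_j=(q^j-1)/(q-1)$ points. We take $q$ large, then $j$ large, and finally let $i\to\infty$ with $i\equiv j\pmod{j(j-1)}$. All three graphs will be disjointness graphs of systems $S(2,h,v)$ with $v=v_i$.

*The graph $G_1$.* Fix a hyperoval in $PG(2,q)$. This is a set of $q+2$ points that meets $\binom{q+2}2$ lines in two points and misses the other $\binom q2$. Let $S_j$ consist of the points of $\mathcal P_j$ whose first three coordinates represent a point of the hyperoval. Then $h|S_j|/v_j\le1+O(1/q)$.

All but an $O(1/q)$ fraction of the lines project bijectively onto a line of the plane, and the images are equidistributed. So $S_j$ satisfies the hypothesis of Lemma 5(b) with error $O(1/q)$, uniformly in $j$.

Let $G_1$ be the disjointness graph of $\mathcal P_i$. It is edge-transitive, so $\sigma_{\rm fcc}(G_1)=\sigma_{\rm mc}(G_1)\ge1-O(1/q)$.

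*The graph $G_2$.* Put $K=v_j$. Our choice of $i$ gives $K\mid v$ and $K-1\mid v-1$, so Wilson's theorem provides an $S(2,K,v)$. We call its blocks *large*. Placing a copy of $\mathcal P_j$ on each large block, by any bijection, produces an $S(2,h,v)$.

Fix $\beta\in(0,1]$ and select each large block independently with probability $\beta$. Use independent uniform bijections on the selected blocks, and let $\mathcal H$ be the resulting family of $h$-sets. We claim that for any $\delta>0$, if $j$ is large enough, then $\mathcal H$ is $\delta$-uniform and has $(\beta+o(1))n$ members with probability $1-o(1)$.

To see this, let $L$ be a uniform large block. Every pair of points lies in exactly one large block, so for any set $T$ of points,
$$\mathbb E\,\frac{|L\cap T|}K=\frac{|T|}v,\qquad\operatorname{Var}\frac{|L\cap T|}K\le\frac1K.\tag{16}$$
Round $c$ and the entries of $a$ to a sufficiently fine grid, depending only on $h$ and $\delta$, and apply (16) to the level sets of $a$. The expected total variation distance between the distributions of $a$ on $L$ and on all points then tends to zero as $K\to\infty$, uniformly in $a$. Sampling $h$ points of $L$ without replacement adds an error of at most $h^2/K$ in total variation. So, for large $K$, a uniform $h$-subset $B$ of $L$ satisfies
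$$\mathbb E|a(B)-c|\le\mathbb E|a_{p_1}+\dots+a_{p_h}-c|+\delta/3.$$

For fixed $a$ and $c$, the quantity $\sum_{B\in\mathcal H}|a(B)-c|$ is a sum of $\Theta(v^2)$ independent bounded contributions, one for each large block. Its mean is $\beta n\,\mathbb E|a(B)-c|$. By Hoeffding's inequality, it exceeds this mean by $\beta n\delta/3$ with probability $e^{-\Omega(v^2)}$. There are only $e^{O(v)}$ rounded pairs $(a,c)$, and $|\mathcal H|$ is also concentrated. This proves the claim.

Taking $\beta=1$ defines $G_2$. By Lemmas 4 and 5(a), $\sigma_{\rm mc}(G_2)\le\ln2+\varepsilon$ when $q$ is large and $\delta$ is small.

*The graph $G_3$.* Take $\beta=1/q$, and fix a set $S$ of $|S_j|v/K$ points. On each unselected large block $L$, place $\mathcal P_j$ so that its copy of $S_j$ contains, or is contained in, $S\cap L$. By (16), these two sets differ in at most $\sqrt K$ points on average over all large blocks. The differences therefore affect at most a fraction $h/\sqrt K$ of the blocks.

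Hence $S$ satisfies the hypothesis of Lemma 5(b) with error $O(1/q)$, and $\sigma_{\rm mc}(G_3)\ge1-O(1/q)$. The selected blocks still provide a $\delta$-uniform family. Choosing $\delta$ much smaller than $\varepsilon/q$, Lemmas 4 and 5(a) give $\sigma_{\rm fcc}(G_3)\le\ln2+\varepsilon$.

The remaining inequalities follow from (3) and Corollary 2. ∎

**Corollary 7.** The base $2$ in Theorem 1 cannot be replaced by any larger number. Over sequences of primitive strongly regular graphs with $r/|s|\to0$:

- the least possible value of $\liminf\sigma_{\rm fcc}$, and of $\liminf\sigma_{\rm mc}$, is $\ln2$;
- the greatest possible value of $\limsup\sigma_{\rm mc}/\sigma_{\rm fcc}$ is $1/\ln2$;
- no lower and upper bounds on $2/\mathrm{fcc}(G)-1$ that depend only on the parameters can guarantee an asymptotic ratio greater than $\ln2$. ∎

## 4 Quadratic programs and MAX 2-SAT

Let $\overline G$ be the complement of $G$. For a positive semidefinite matrix $M$ with unit diagonal, give each edge $uu'$ of $G$ the value $1-M_{uu'}$, and each edge $uu'$ of $\overline G$ the value $1+M_{uu'}$. The relaxation $\gamma=\gamma(G,\overline G)$ of [2, Section 4] is the maximum over $M$ of the sum of these values. Its gauge dual $\gamma^\circ$ is the reciprocal of the maximum over $M$ of the smallest value. Thus
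$$\binom n2\le\gamma\gamma^\circ.\tag{17}$$

A strongly regular graph *belongs to a regular two-graph* if its Seidel matrix $J-I-2A$ has only two distinct eigenvalues [4]. These eigenvalues are $n-1-2k$, $-1-2r$ and $-1-2s$, so the condition is that $n=2(k-r)$ or $n=2(k-s)$.

**Theorem 8.** A primitive strongly regular graph attains equality in (17) if and only if it belongs to a regular two-graph. The supremum of $\gamma\gamma^\circ/\binom n2$ over primitive strongly regular graphs is $2$.

*Proof.* Put $\bar k=n-1-k$. As in [2], orthogonal projection onto the Bose–Mesner algebra preserves positive semidefiniteness and averages the entries in each class. We may therefore take $M$ to be a convex combination of the three primitive idempotents, each scaled to have unit diagonal.

The pair $(x,y)$ of values on $G$ and $\overline G$ then ranges over the triangle with vertices
$$P_k=(0,2),\qquad P_\theta=\Big(1-\frac\theta k,\ 1-\frac{1+\theta}{\bar k}\Big)\quad(\theta=r,s).$$
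On this triangle, $\gamma/\binom n2$ is the maximum of $(kx+\bar ky)/(n-1)$, and $1/\gamma^\circ$ is the maximum of $\min\{x,y\}$. So (17) is an equality exactly when some maximizer of $kx+\bar ky$ satisfies $x=y$.

This linear function equals $2\bar k$ at $P_k$ and $n-2-2\theta$ at $P_\theta$. Its set of maximizers is therefore $\{P_k\}$, the segment $P_kP_s$, or $\{P_s\}$, according as $n$ is greater than, equal to, or less than $2(k-s)$.

By (4),
$$(n-2k+2r)\big(k+(n-1)s\big)=-n\big(k(1+s)-\bar ks\big).$$
Since $k+(n-1)s<0$, the value of $x-y$ at $P_s$ has the sign of $n-2(k-r)$. The three cases are now as follows.

- If $n>2(k-s)$, the maximizer $P_k$ is off the diagonal.
- If $n=2(k-s)$, then $x>y$ at $P_s$, so the segment $P_kP_s$ meets the diagonal.
- If $n<2(k-s)$, the maximizer $P_s$ is on the diagonal exactly when $n=2(k-r)$.

This proves the first assertion.

All values are at most $2$, and $M=I$ gives $\gamma^\circ\le1$. Hence $\gamma\gamma^\circ\le2\binom n2$. Conversely, $\gamma\ge n\bar k$ and $1/\gamma^\circ\le1+|s|/k$. For the line graphs of complete graphs, $k/n\to0$ and $|s|/k\to0$, so the ratio tends to $2$. ∎

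For an infinite family attaining equality, let $m\ge2$ be a power of $2$, and join two points of $AG(2,2m)$ when their line lies in one of $m$ chosen parallel classes. This graph has $n=4m^2$, $k=m(2m-1)$ and $s=-m$, so $n=2(k-s)$.

## 5 Conclusion

For primitive strongly regular graphs with $r=o(|s|)$, the spectral bound determines the gains of FCC and MAXCUT up to the asymptotic factor $\ln2$, and the parameters cannot determine them more closely. Although the semidefinite version of (1) is always an equality for these graphs, the two combinatorial gains can lie at opposite ends of this range.

Two questions are not settled here. Without the assumption $r=o(|s|)$, we only know that the best asymptotic constant in (3) for primitive strongly regular graphs lies between $2/\pi$ and $\ln2$. Also, our examples have $|s|/k\to0$, so they do not decide whether the factor $1/\alpha_{\rm GW}$ in (2) is optimal over all association schemes.

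## References

1. B. Arras and C. Houdré, *On Stein's Method for Infinitely Divisible Laws with Finite First Moment*, Springer, 2019.
2. H. Assumpção and G. Coutinho, Semidefinite programming bounds on fractional cut-cover and maximum 2-SAT for highly regular graphs, arXiv:2505.10548.
3. I. Balla, O. Janzer and B. Sudakov, On MaxCut and the Lovász theta function, *Proc. Amer. Math. Soc.* 152 (2024).
4. A. E. Brouwer and H. Van Maldeghem, *Strongly Regular Graphs*, Cambridge University Press, 2022.
5. P. Erdős, R. Faudree, J. Pach and J. Spencer, How to make a graph bipartite, *J. Combin. Theory Ser. B* 45 (1988).
6. U. Feige and G. Schechtman, On the optimality of the random hyperplane rounding technique for MAX CUT, *Random Structures Algorithms* 20 (2002).
7. S. Glock, O. Janzer and B. Sudakov, New results for MaxCut in $H$-free graphs, arXiv:2104.06971.
8. M. X. Goemans and D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *J. ACM* 42 (1995).
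9. E. Juliano, Tightness of a MaxCut lower bound via vector chromatic number, arXiv:2605.29176.
10. L. B. Klebanov, A. V. Kakosyan and I. V. Volchenkova, Inequalities for $m$-divisible distributions and testing of infinite divisibility, arXiv:1904.07604.
11. S. Poljak and Zs. Tuza, Maximum bipartite subgraphs of Kneser graphs, *Graphs Combin.* 3 (1987).
12. R. Šámal, Cubical coloring – fractional covering by cuts and semidefinite programming, arXiv:0911.2589.
13. K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, 1999.
14. R. M. Wilson, An existence theory for pairwise balanced designs, III, *J. Combin. Theory Ser. A* 18 (1975).
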